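# A CONVERSE TO THE DIRECT METHOD: OBJECTIVES THAT ARE SOLVABLE OR WELL-POSED ON EVERY CLOSED CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a function $f$ on a Banach space $X$, we ask when $f$ attains its infimum on every closed convex set on which that infimum is finite. We show that the hypotheses of the direct method are necessary for large classes of nonconvex objectives. A continuous function has this property for all weakly compact convex sets if and only if it is weakly sequentially lower semicontinuous. A nonconstant locally Lipschitz function has it for all bounded closed convex sets if and only if, in addition, $X$ is reflexive. For unbounded constraint sets, we characterize solvability when $f$ is proper, lower semicontinuous and convex, and when $f$ is uniformly continuous. We characterize well-posed solvability for every continuous $f$. Continuity and solvability alone do not force reflexivity: every separable Banach space carries a continuous coercive quasiconvex function that attains its infimum on every nonempty closed convex set.

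**Key words.** direct method, weak lower semicontinuity, well-posed solvability, drop theorem, reflexivity

**AMS subject classifications.** 49J27, 49J45, 49K40, 46B10, 90C25

## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space. For a function $f:X\to\mathbb R\cup\{+\infty\}$ and a closed convex set $A\subset X$, we study the problem

$$\mathcal P_A(f)\qquad\qquad \text{minimize } f(x)\quad\text{subject to } x\in A.$$

The direct method produces a solution from two hypotheses, weak lower semicontinuity of $f$ and weak compactness of minimizing sequences. For a single set $A$, neither is necessary. Our subject is whether they become necessary when $f$ is fixed and $A$ varies.

Let $\mathcal K$, $\mathcal B$ and $\mathcal C$ be the families of nonempty convex subsets of $X$ that are, respectively, weakly compact, closed and bounded, and closed.

**Definition 1.1.** *Let $\mathcal F$ be one of these families. The function $f$ is called*

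(i) *$\mathcal F$-solvable if $\mathcal P_A(f)$ has a solution for every $A\in\mathcal F$ with $\inf_A f$ finite, and*

(ii) *$\mathcal F$-well-posed if, for every such $A$, all minimizing sequences of $\mathcal P_A(f)$ converge in norm.*

Zheng [16, topic (T2) and section 5] asks for conditions that make a convex function $\mathcal C$-solvable or $\mathcal C$-well-posed. For a norm, $\mathcal C$-solvability is equivalent to reflexivity by James' theorem, and $\mathcal C$-well-posedness was characterized by Fan and Glicksberg [9]. Ernst, Théra, and Zălinescu [8] characterized $\mathcal C$-solvability by slice-continuity of the sublevel sets, assuming that $X$ is reflexive and that $f$ is real-valued, continuous, convex and has a global minimizer. Zheng [16, Corollaries 5.8 and 5.9] gave sufficient conditions for continuous convex $f$ in terms of the conjugate $f^*$. They are not necessary, as the norm of a Hilbert space shows.

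Other converses to the direct method vary the objective. If all continuous linear perturbations of $f$ attain their infima, then the sublevel sets of $f$ are relatively weakly compact (see Orihuela and Ruiz Galán [13] and Saint Raymond [15]). This hypothesis does not give weak lower semicontinuity, since it holds for $(\|x\|^2-1)^2$ on $\ell_2$. For integral functionals, Ball and Murat [4] derived quasiconvexity of the integrand from solvability under lower-order perturbations.

We keep the objective fixed and work in the following class.

**Definition 1.2.** *A function $f:X\to\mathbb R\cup\{+\infty\}$ is called admissible if it is proper and lower semicontinuous, $\operatorname{dom}(f)$ is convex, and the restriction of $f$ to each closed segment in $\operatorname{dom}(f)$ is continuous.*

Continuous real-valued functions, proper lower semicontinuous convex functions, and sums of one of each are admissible. We prove the following results, of which the first is the main one.

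(R1) An admissible function is $\mathcal K$-solvable if and only if it is weakly sequentially lower semicontinuous (Theorem 4.1).

(R2) A nonconstant locally uniformly continuous $f:X\to\mathbb R$ is $\mathcal B$-solvable if and only if $X$ is reflexive and $f$ is weakly sequentially lower semicontinuous (Theorem 4.2, which also treats composite objectives).

(R3) The $\mathcal C$-solvable functions are determined among all proper lower semicontinuous convex functions and among all uniformly continuous functions (Theorems 4.4 and 4.5).

(R4) The $\mathcal C$-well-posed functions are determined among all continuous real-valued functions (Theorem 4.6).

(R5) If $X$ has an equivalent locally uniformly convex norm, then some continuous coercive quasiconvex function on $X$ is $\mathcal C$-solvable (Theorem 5.2). Hence (R2) fails for functions that are merely continuous.

In particular, (R3) and (R4) answer both parts of (T2) for continuous convex objectives, by necessary and sufficient conditions valid in every Banach space. We do not characterize solvability of all continuous functions on unbounded sets or in nonreflexive spaces. The example after Theorem 4.5 and (R5) show that our criteria fail in that generality.

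The difficulty in (R1) is that a sublevel set of $f$ is an arbitrary closed set, and the constraint set must come close to it infinitely often without touching it. A renorming theorem of Odell and Schlumprecht [12] gives us an infinite-dimensional simplex that meets the sublevel set only in pairwise disjoint corners. We then trim each corner separately with the drop theorem.

## 2. Preliminaries

We write $B_X$ for the closed unit ball, $\rightharpoonup$ for weak convergence, $\sigma_A$ for the support functional of $A$, and $[f\le\lambda]$ for a sublevel set, where $\lambda\in\mathbb R$. A function is *coercive* if its sublevel sets are bounded and *quasiconvex* if they are convex. A real-valued $f$ is *strictly quasiconvex* if $f(z)<\max\{f(x),f(y)\}$ whenever $x\neq y$ and $z$ lies in the open segment $(x,y)$.

A set $Z$ is *boundedly weakly compact* if $Z\cap rB_X$ is weakly compact for all $r>0$. We call $d\in X$ an *asymptotic direction* of $Z$ if there are $z_n\in Z$ with
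$$\|z_n\|\to\infty\quad\text{and}\quad z_n/\|z_n\|\rightharpoonup d.$$
The value $d=0$ is allowed. Conditions that exclude it are familiar in noncoercive existence theory (cf. [3, 10]). Translations and positive dilations of $Z$ preserve its asymptotic directions. If $Z$ is closed and convex, then $Z+\mathbb R_+d\subset Z$ for each of them.

We use the theorems of Eberlein–Šmulian and Krein without comment. We also use the Bessaga–Pełczyński principle: a weakly null sequence whose norms are bounded away from zero has a basic subsequence (see [2]).

For a convex set $C$, let $D(x,C):=\operatorname{conv}(\{x\}\cup C)$. This set is closed when $C$ is closed and bounded. The first of the three known results below is the drop theorem of Daneš [6], in the form given in [14].

**Lemma 2.1.** *Let $C\in\mathcal B$, and let $Z$ be a nonempty closed set at positive distance from $C$. Then there is $w\in Z$ with $D(w,C)\cap Z=\{w\}$.*

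The second is due to Odell and Schlumprecht [12].

**Lemma 2.2.** *Every separable Banach space has an equivalent norm $|\cdot|$ such that each relatively weakly compact sequence $\{z_n\}$ satisfying*
$$\lim_m\lim_n|z_m+z_n|=2\lim_n|z_n|$$
*converges in norm.*

The third is a case of the one-sided James theorem. Cascales, Orihuela, and Pérez [5, Theorem 2] proved it for a class of spaces that includes the separable ones. For arbitrary Banach spaces, see Moors and White [11].

**Lemma 2.3.** *Let $C\in\mathcal B$ and $y\notin C$. If every $x^*\in X^*$ with $\sigma_C(x^*)<\langle x^*,y\rangle$ attains its supremum on $C$, then $C$ is weakly compact.*

## 3. Constraint sets on which the infimum is not attained

Each construction in this section produces a closed convex set $A$ and a real number $\mu$ such that
$$A\cap[f\le\mu]=\emptyset\quad\text{and}\quad\inf_A f=\mu. \tag{3.1}$$
We begin with a failure of weak lower semicontinuity.

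**Proposition 3.1.** *Let $f$ be admissible and $\mu\in\mathbb R$. Suppose that $x_n\rightharpoonup x$ and $f(x_n)\le\mu<f(x)$ for all $n$. Then (3.1) holds for some $A\in\mathcal K$.*

*Proof.* Assume that $x=0$ and put $Z:=[f\le\mu]$. Give the closed linear span of $\{x_n\}$ the norm $|\cdot|$ of Lemma 2.2. The closed convex hull $W$ of $\{x_n\}$ contains $0$ and is weakly compact and separable, so its weak topology is metrizable.

*Step 1: a simplex whose central part avoids $Z$.* Let $\{U_k\}$ be a decreasing base of weak neighborhoods of $0$ in $W$, and set
$$r:=\lim_{k\to\infty}\inf\{|z|:z\in Z\cap U_k\}.$$
Then $r<\infty$ because each $Z\cap U_k$ is nonempty, and $r>0$ because $Z$ is closed and $0\notin Z$. Choose $z_n\in Z\cap W$ with $z_n\rightharpoonup0$ and $|z_n|\to r$.

After passing to a subsequence, $\{z_n\}$ is basic and $\lim_m\lim_n|z_m+z_n|$ exists. By Lemma 2.2 this limit is less than $2r$. Hence, for some $\gamma\in(0,r/4)$ and a further subsequence,
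$$|z_n|\le2(r-2\gamma)\quad\text{and}\quad|z_m+z_n|\le2(r-2\gamma)\qquad(m\ne n). \tag{3.2}$$
By the definition of $r$, there is a closed convex weak neighborhood $V$ of $0$ such that $|z|>r-\gamma$ on $Z\cap W\cap V$. Discarding finitely many terms, we may assume that all $z_n$ lie in $V$.

Let $\alpha_n$ be the coordinate functionals of $\{z_n\}$ on its closed linear span, and define
$$S:=\Big\{\sum_n t_nz_n:\ t_n\ge0,\ \sum_n t_n\le1\Big\},$$
$$S_n:=\{u\in S:\alpha_n(u)\le\tfrac12\},\qquad S_0:=\bigcap_{n\ge1}S_n .$$
Since the $\alpha_n$ are continuous, these are closed convex subsets of $W\cap V$.

The vertices of the polytope $\{\beta\in[0,1]^N:\sum_i\beta_i\le2\}$ have coordinates in $\{0,1\}$. Thus each finitely supported element of $S_0$ is a convex combination of the points $0$, $z_n/2$ and $(z_m+z_n)/2$ with $m\ne n$. By (3.2) and truncation, $|u|\le r-2\gamma$ on $S_0$. Consequently
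$$|z-u|\ge\gamma\qquad\forall (z,u)\in(Z\cap S)\times S_0. \tag{3.3}$$

*Step 2: trimming the corners.* The set
$$Z_n:=\{z\in Z\cap S:\alpha_n(z)\ge\tfrac12\}$$
is closed and contains $z_n$. By (3.3), $Z\cap S=\bigcup_nZ_n$. Every segment joining $Z_n$ to $S_n$ contains a point at which $\alpha_n=1/2$, and such a point belongs to $S_0$. So (3.3) shows that $Z_n$ is at positive distance from $S_n$. Lemma 2.1 gives $w_n\in Z_n$ with
$$D(w_n,S_n)\cap Z_n=\{w_n\}.$$
Note that $\alpha_n(w_n)>1/2$.

The point $c:=(z_1+z_2)/2$ lies in $S_0\cap\operatorname{dom}(f)$. Since $f$ is continuous on $[w_n,c]$, there is $a_n\in(w_n,c)$ with $f(a_n)\le\mu+1/n$. Put $D_n:=D(a_n,S_n)$. Then $D_n\subset D(w_n,S_n)$, and $\alpha_n<\alpha_n(w_n)$ on $D_n$. Therefore $D_n\cap Z_n=\emptyset$.

For $m\ne n$, both $w_m$ and $c$ belong to $S_n$, so $a_m\in S_n\subset D_n$. Hence $A:=\bigcap_nD_n$ is a closed convex subset of $S$ that contains every $a_m$ and meets no $Z_n$. It is weakly compact and satisfies (3.1). ∎

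The next two propositions extract weak compactness from solvability.

**Proposition 3.2.** *Let $f=g+h$, where $g$ is proper, lower semicontinuous and convex, and $h:X\to\mathbb R$ is locally uniformly continuous. Suppose that $f$ is $\mathcal B$-solvable and is not constant on $\operatorname{dom}(f)$. Then every $K\in\mathcal B$ with $\sup_Kg<+\infty$ is weakly compact.*

*Proof.* On some segment in $\operatorname{dom}(f)$ the function $f$ is not constant, so it fails to be locally constant at some point of that segment. Take an open ball $U$ around this point on which $h$ is uniformly continuous, and hence bounded. Choose $x,y\in U\cap\operatorname{dom}(f)$ and $\mu$ with $f(x)<\mu<f(y)$. For small $t>0$, convexity of $g$ and continuity of $h$ give
$$K':=(1-t)x+tK\subset U\cap[f\le\mu].$$
Let $Q:=D(y,K')$, let $Z:=Q\cap[f\le\mu]$, and let $C$ be the closed convex hull of $Z$. Since $K'\subset C$, it suffices to show that $C$ is weakly compact.

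First, $y\notin C$. Indeed, choose $y^*$ with $\eta:=\langle y^*,y\rangle-\sigma_{K'}(y^*)>0$. Since $Z$ is closed, $y\notin Z$ and $K'$ is bounded, there is $\tau_0>0$ such that $(1-\tau)y+\tau k\in Z$ with $\tau\in[0,1]$ and $k\in K'$ implies $\tau\ge\tau_0$. Thus $\sigma_C(y^*)\le\langle y^*,y\rangle-\tau_0\eta$.

Now let $x^*$ satisfy $\alpha:=\sigma_C(x^*)<\langle x^*,y\rangle$, and put
$$A:=\{u\in Q:\langle x^*,u\rangle\ge\alpha\}.$$
Take $z_n\in Z$ with $\langle x^*,z_n\rangle\to\alpha$. There are $\delta_n\in[0,1]$ with $\delta_n\to0$ and $a_n:=(1-\delta_n)z_n+\delta_ny\in A$. Convexity of $g$ yields
$$f(a_n)\le(1-\delta_n)f(z_n)+\delta_n\big(g(y)+h(z_n)\big)+h(a_n)-h(z_n).$$
As $Q\subset U$, it follows that $\inf_Af\le\mu$. Solvability excludes (3.1), so $A$ meets $Z$. Thus $x^*$ attains its supremum on $C$, and Lemma 2.3 applies. ∎

**Proposition 3.3.** *If some continuous strictly quasiconvex $f:X\to\mathbb R$ is $\mathcal B$-solvable, then $X$ is reflexive.*

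*Proof.* Choose $x,y$ and $\lambda$ with $f(x)<\lambda<f(y)$, and a closed ball $B$ containing $x$ and $y$ in its interior. The set $K:=B\cap[f\le\lambda]$ is closed, bounded and convex, and has nonempty interior. If $X$ is not reflexive, Lemma 2.3 gives $x^*$ whose supremum $\alpha$ on $K$ is not attained and satisfies $\alpha<\langle x^*,y\rangle$. Put
$$G:=\{z\in B:\langle x^*,z\rangle>\alpha\},\qquad\mu:=\inf_Gf\ge\lambda .$$
This infimum is not attained: moving any $z\in G$ slightly toward $x$ keeps it in $G$ and strictly decreases $f$.

Take $y_n\in G$ with $f(y_n)\to\mu$. Choose $k_n\in K$ with $\langle x^*,k_n\rangle$ so close to $\alpha$ that
$$a_n:=(1-\tfrac1n)k_n+\tfrac1ny_n\in G.$$
Then $f(a_n)\le f(y_n)$ and $d(a_n,K)\to0$. Let $A$ be the closed convex hull of $\{a_n\}$.

Suppose that $z\in A$ and $\langle x^*,z\rangle=\alpha$. In a sequence of convex combinations of the $a_n$ converging to $z$, the weight of each fixed $a_n$ tends to zero. Hence $z\in K$, contrary to the choice of $x^*$. Thus $A\subset G$ and (3.1) holds, a contradiction. ∎

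The last construction uses sequences that escape to infinity.

**Proposition 3.4.** *Let $f$ be admissible, let $Z:=[f\le\mu]$ be boundedly weakly compact, and let $d$ be an asymptotic direction of $Z$. Suppose that*
$$\inf_{t\ge0}f(x+td)>\mu\quad\text{for some }x\in\operatorname{dom}(f).$$
*If $d=0$, or if $f$ is real-valued and uniformly continuous, then (3.1) holds for some $A\in\mathcal C$.*

*Proof.* Assume that $x=0$. Take $z_n\in Z$ with $\|z_n\|\to\infty$ and $z_n/\|z_n\|\rightharpoonup d$. If $d=0$, pass to a basic subsequence. Let $C_N$ be the closed convex cone generated by $\{z_n:n\ge N\}$. Then
$$\bigcap_NC_N=\mathbb R_+d. \tag{3.4}$$
For $d=0$ this holds because the sequence is basic. For $d\ne0$, each $C_N$ contains $d$ because it is weakly closed. If $w\notin\mathbb R_+d$, there is $x^*$ with $\langle x^*,d\rangle<0<\langle x^*,w\rangle$, and then $x^*\le0$ on $C_N$ for large $N$. This proves (3.4).

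We construct integers $N_1<N_2<\cdots$ and polytopes in $\operatorname{dom}(f)$ of the form
$$K_0=\{0\},\qquad K_j=D(t_jz_{N_j},K_{j-1})\quad(0\le t_j\le1),$$
such that, for $j\ge1$,
$$(K_{j-1}+C_{N_j})\cap Z\cap jB_X=\emptyset, \tag{3.5}$$
$$\mu<\inf_{K_j+\mathbb R_+d}f\le\mu+1/j. \tag{3.6}$$

Suppose that $K_{j-1}$ has been chosen. By (3.4) and compactness of $K_{j-1}$, the weakly closed sets $K_{j-1}+C_N$ decrease to $K_{j-1}+\mathbb R_+d$, which misses $Z$. Since $Z\cap jB_X$ is weakly compact, (3.5) holds for every sufficiently large $N_j$. Fix one and put
$$K(t):=D(tz_{N_j},K_{j-1}),\qquad m(t):=\inf_{K(t)+\mathbb R_+d}f\qquad(0\le t\le1).$$
Then $m(0)>\mu\ge m(1)$. If $f$ is uniformly continuous, $m$ is finite and continuous, and a suitable $t_j$ gives (3.6).

If $d=0$, let $t_*>0$ be the least $t$ for which the compact set $K(t)$ meets $Z$, and take $w\in K(t_*)\cap Z$. By continuity on $[0,w]$, there is $s\in(0,1)$ with $f(sw)\le\mu+1/j$. Since $0\in K_{j-1}$, we have $sw\in K(st_*)$. Also $m(st_*)>\mu$, because $f$ attains its minimum on $K(st_*)$ and this set misses $Z$. So $t_j:=st_*$ gives (3.6).

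Let $A$ be the closure of $\bigcup_j(K_j+\mathbb R_+d)$. It is convex and lies in $K_{j-1}+C_{N_j}$ for every $j$. Now (3.5) and (3.6) give (3.1). ∎

## 4. Main results

Our first theorem needs no assumption on the Banach space $X$.

**Theorem 4.1.** *For an admissible function $f$, the following statements are equivalent:*

(i) *$f$ is $\mathcal K$-solvable.*

(ii) *$f$ is weakly sequentially lower semicontinuous.*

*If $X$ is reflexive, they are equivalent to $\mathcal B$-solvability. If $X$ is reflexive and $f$ is coercive, they are equivalent to $\mathcal C$-solvability.*

*Proof.* Proposition 3.1 gives (i)⇒(ii), and the direct method gives (ii)⇒(i). In a reflexive space, $\mathcal K=\mathcal B$. For coercive $f$, a problem with finite value keeps its value and its solutions when $A$ is intersected with a large ball. ∎

Lower semicontinuity alone would not suffice. The function on $\ell_2$ that equals $1$ on the open unit ball and $0$ elsewhere attains its infimum on every nonempty set, but fails (ii).

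**Theorem 4.2.** *Let $f=g+h$, where $g$ is proper, lower semicontinuous and convex, and $h:X\to\mathbb R$ is locally uniformly continuous. Assume that either $g=0$ or $h$ is bounded below on bounded sets, and that $f$ is not constant on $\operatorname{dom}(f)$. Then the following statements are equivalent:*

(i) *$f$ is $\mathcal B$-solvable.*

(ii) *Every sublevel set of $f$ is boundedly weakly compact.*

*When $g=0$, they are also equivalent to*

(iii) *$X$ is reflexive and $f$ is weakly sequentially lower semicontinuous.*

*Proof.* Suppose that (i) holds. Each set $[f\le\lambda]\cap rB_X$ lies in some $[g\le c]\cap rB_X$, which is weakly compact by Proposition 3.2. It is also weakly sequentially closed by Theorem 4.1. This proves (ii). If $g=0$, Proposition 3.2 applies to $K=B_X$, and (iii) follows.

Clearly (iii) implies (ii). Finally, suppose that (ii) holds, $A\in\mathcal B$ and $\lambda:=\inf_Af$ is finite. The nonempty weakly compact sets $A\cap[f\le\lambda+1/n]$ decrease, so they have a common point. ∎

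The following application does not perturb the integrand.

**Corollary 4.3.** *Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $1<p<\infty$. Let $W:\mathbb R^{m\times n}\to\mathbb R$ be continuous, with $0\le W(\xi)\le C(1+|\xi|^p)$. Then $I(u):=\int_\Omega W(\nabla u)\,dx$ attains its infimum on every nonempty bounded closed convex subset of $W^{1,p}(\Omega;\mathbb R^m)$ if and only if $W$ is quasiconvex in the sense of Morrey.*

*Proof.* The functional $I$ is norm continuous. Under these growth conditions, its weak sequential lower semicontinuity is equivalent to Morrey's condition [1]. Apply Theorem 4.1. ∎

We turn to unbounded constraint sets. Let $f$ be proper, lower semicontinuous and convex. A *recession direction* of $f$ is a vector $d\neq0$ with $f(x+td)\le f(x)$ for all $x\in\operatorname{dom}(f)$ and $t\ge0$. Since the epigraph is closed and convex, it is enough that some sublevel set contain a half-line with direction $d$. For such $d$, define
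$$f_d(x):=\inf_{t\ge0}f(x+td)=\lim_{t\to\infty}f(x+td)\qquad(x\in\operatorname{dom}(f)).$$
This is a convex function with values in $[-\infty,+\infty)$. It is constant along lines parallel to $d$ within $\operatorname{dom}(f)$.

**Theorem 4.4.** *A proper lower semicontinuous convex function $f$ is $\mathcal C$-solvable if and only if it is constant on $\operatorname{dom}(f)$ or satisfies both of the following conditions:*

(a) *Every sublevel set of $f$ is boundedly weakly compact, and none has $0$ as an asymptotic direction.*

(b) *For every recession direction $d$, the infimum defining $f_d(x)$ is attained whenever it is finite, and $f_d$ is constant on every open segment with endpoints in $\operatorname{dom}(f)$.*

*Proof.* A function that is constant on its domain is trivially $\mathcal C$-solvable, so we exclude this case.

Suppose that $f$ is $\mathcal C$-solvable. The first part of (a) follows from Theorem 4.2. Choose $x,y\in\operatorname{dom}(f)$ and $\mu$ with $f(x)<\mu<f(y)$. By Proposition 3.4, applied at $y$, the set $[f\le\mu]$ does not have $0$ as an asymptotic direction. For each $\lambda$ there is $t\in(0,1)$ with $(1-t)x+t[f\le\lambda]\subset[f\le\mu]$. This proves (a).

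The first part of (b) is solvability on half-lines. For the second, let $x,y\in\operatorname{dom}(f)$ and put
$$p(s):=(1-s)x+sy,\qquad\varphi(s):=f_d(p(s)).$$
Suppose that $\varphi$ is not constant on $(0,1)$. By convexity, $\varphi$ is then finite on $[0,1]$ and continuous on $(0,1)$. Moreover, $y-x$ and $d$ are linearly independent. Interchanging $x$ and $y$ if necessary, we find $0<a<b<1$ with $\varphi(a)<\varphi(b)$. Then $\varphi(s)>\mu:=\varphi(b)$ for all $s\in(b,1]$.

Choose $s_n\in(b,1)$ decreasing to $b$ and $t_n\ge n$ such that $f(p(s_n)+t_nd)\to\mu$. Let $A$ be the closed convex hull of these points. If $p(s)+td$ is a convex combination of them and $t\le N$ for an integer $N\geq1$, then the indices $n\le2N$ carry weight at least $1/2$. Hence $s-b\ge(s_{2N}-b)/2$. Every point of $A$ therefore has the form $p(s)+td$ with $s>b$ and $t\ge0$. This gives (3.1), a contradiction.

Conversely, suppose that (a) and (b) hold. Let $A\in\mathcal C$ with $\lambda:=\inf_Af$ finite, and take a minimizing sequence $\{a_n\}$ in $L:=A\cap[f\le\lambda+1]$. If it has a bounded subsequence, (a) provides a solution.

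Otherwise $\|a_n\|\to\infty$. For large $n$, the points $a_1+(a_n-a_1)/\|a_n\|$ form a bounded sequence in $L$. By (a), a subsequence of $a_n/\|a_n\|$ converges weakly to some $d\ne0$. Thus $A+\mathbb R_+d\subset A$, and $d$ is a recession direction of $f$.

Choose $c_n>0$ with $\sum_nc_n=1$ and $\sum_nc_n\|a_n\|<\infty$. The points
$$x:=\sum_nc_na_n\quad\text{and}\quad y_n:=\frac{x-c_na_n}{1-c_n}$$
belong to $L$. By (b), for $0<s<1$,
$$f_d(x)=f_d((1-s)a_n+sy_n)\le(1-s)f(a_n)+sf(y_n).$$
Letting $s\to0$ and then $n\to\infty$ gives $f_d(x)\le\lambda$. Since $x+\mathbb R_+d\subset A$, equality holds. By (b), this half-line contains a solution. ∎

For a nonconstant real-valued $f$, condition (a) forces reflexivity, and (b) says that $f_d\equiv\inf_Xf$, with attainment when this number is finite. Extended-valued functions give further examples. The function equal to $-\sqrt{st}$ on $\mathbb R_+^2$ and to $+\infty$ elsewhere satisfies (a) and (b), although its negative sublevel sets have asymptotes. So the slice-continuity criterion of [8] does not extend to this class.

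Under uniform continuity, no convexity is needed.

**Theorem 4.5.** *A nonconstant uniformly continuous $f:X\to\mathbb R$ is $\mathcal C$-solvable if and only if both of the following conditions hold:*

(a) *$X$ is reflexive and $f$ is weakly sequentially lower semicontinuous.*

(b) *If $\lambda\in\mathbb R$, $\|x_n\|\to\infty$, $x_n/\|x_n\|\rightharpoonup d$ and $\limsup_nf(x_n)\le\lambda$, then $x+\mathbb R_+d$ meets $[f\le\lambda]$ for every $x\in X$.*

*Proof.* Let $f$ be $\mathcal C$-solvable. Theorem 4.2 gives (a). If (b) fails at $x$, then $f$ attains its minimum on $x+\mathbb R_+d$, and this minimum exceeds $\lambda$. Choose $\mu$ strictly between the two numbers. Then $d$ is an asymptotic direction of $[f\le\mu]$, and Proposition 3.4 gives a contradiction.

Conversely, let $A\in\mathcal C$ with $\lambda:=\inf_Af$ finite. If a minimizing sequence has a bounded subsequence, (a) provides a solution. Otherwise a subsequence satisfies the hypothesis of (b) for some $d$ with $A+\mathbb R_+d\subset A$. Apply (b) at any $x\in A$. ∎

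Local Lipschitz continuity would not suffice here. The function $f(s,t)=\max\{1-|st|,0\}$ is $\mathcal C$-solvable on $\mathbb R^2$, because an unbounded closed convex set either lies in a coordinate axis or contains a zero of $f$. Yet (b) fails for $x_n=(n,1)$, $\lambda=0$ and $x=0$.

Once uniqueness is required, continuity is enough.

**Theorem 4.6.** *For a continuous function $f:X\to\mathbb R$, the following statements are equivalent:*

(i) *$\mathcal P_A(f)$ has exactly one solution for every $A\in\mathcal C$ with $\inf_Af>-\infty$.*

(ii) *$X$ is reflexive; $f$ is strictly quasiconvex; no set $[f\le\lambda]$ with $\lambda<\sup_Xf$ has $0$ as an asymptotic direction; and $f$ is unbounded below on every half-line along which it is nonincreasing.*

*In this case all minimizing sequences of these problems converge weakly. Moreover, $f$ is $\mathcal C$-well-posed if and only if* (ii) *holds and*
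$$x_n\rightharpoonup x\ \text{ and }\ f(x_n)\to f(x)\quad\Longrightarrow\quad\|x_n-x\|\to0. \tag{4.1}$$

*Proof.* Suppose that (i) holds, and that $f(z)\ge\max\{f(x),f(y)\}$ for some $x\ne y$ and $z\in(x,y)$. We may assume that $\min_{[x,z]}f\le m:=\min_{[z,y]}f$. Since $f(y)\le f(z)$, the value $m$ is attained at some $y'\in(z,y]$. Let $x'$ be the point of $[x,z]\cap[f\le m]$ nearest to $z$. By continuity $f(x')=m$, so $x'$ and $y'$ are distinct minimizers on $[x',y']$. This contradiction proves strict quasiconvexity.

Propositions 3.3 and 3.4 now give reflexivity and the condition on asymptotic directions. If $f$ were nonincreasing and bounded below on a half-line, it would have a minimizer there, and all later points would be minimizers too. Hence (ii) holds.

Suppose that (ii) holds. Let $A\in\mathcal C$ with $\lambda:=\inf_Af$ finite. Strict quasiconvexity gives $\lambda<\sup_Xf$. If a minimizing sequence were unbounded, a subsequence would define an asymptotic direction $d\ne0$ of every set $A\cap[f\le\lambda']$ with $\lambda'>\lambda$. Then
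$$a+td\in A\quad\text{and}\quad f(a+td)\le f(a)\qquad\forall(a,t)\in A\times\mathbb R_+,$$
contrary to the last condition in (ii). So every minimizing sequence is bounded. Its weak cluster points are solutions, and there is at most one solution by strict quasiconvexity. This proves (i) and weak convergence. With (4.1), the convergence is in norm.

Finally, let $f$ be $\mathcal C$-well-posed. Then (i) holds, and hence so does (ii). Suppose that $x_n\rightharpoonup x$, $f(x_n)\to\lambda:=f(x)$ and $\inf_n\|x_n-x\|>0$. Taking $A=X$ shows that $\lambda>\inf_Xf$. Separate $x$ from the nonempty open convex set $\{f<\lambda\}$. This gives a closed half-space $A$ with $x$ on its boundary and $\inf_Af=\lambda$.

Take $y_j\in\operatorname{int}(A)$ with $y_j\to x$, and then $n_j\to\infty$ such that $a_j:=(x_{n_j}+y_j)/2\in A$. Quasiconvexity shows that $\{a_j\}$ is a minimizing sequence. Thus $a_j\to x$, and so $x_{n_j}\to x$, a contradiction. ∎

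For $f=\|\cdot\|$, this is the classical characterization by reflexivity, strict convexity and the Kadec–Klee property (cf. [9]).

## 5. Solvability on every closed convex set without reflexivity

Reflexivity was deduced above from local uniform continuity, from convexity, or from uniqueness of solutions. We now show that some such assumption is needed.

An equivalent norm $p$ is *locally uniformly convex* if, for every $u$ with $p(u)=1$ and every $\eta>0$, there is $\delta>0$ such that
$$p(v)\le1\ \text{ and }\ p(u+v)\ge2-2\delta\quad\Longrightarrow\quad\|u-v\|\le\eta. \tag{5.1}$$
Every separable Banach space has such a norm. If $p$ is one and $r$ is any equivalent norm, then $((p^2+r^2)/2)^{1/2}$ is again locally uniformly convex (see [7, Chapter II]). Let $\mathcal L$ be the family of closed unit balls of these norms.

**Lemma 5.1.** *Let $B,B'\in\mathcal L$ with $B\subset\operatorname{int}(B')$, and let $\varepsilon>0$. There is $B''\in\mathcal L$ such that $B\subset\operatorname{int}(B'')$, $B''\subset\operatorname{int}(B')$, and*
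$$\operatorname{diam}(A\cap B'')\le\varepsilon\quad\text{for every convex set }A\text{ disjoint from }B.$$

*Proof.* Let $p$ and $p'$ be the norms with unit balls $B$ and $B'$, and let $M:=\operatorname{diam}(B)$. Choose $\eta\in(0,1/2]$ with $2\eta(1+9M)\le\varepsilon$. For $p(u)=1$, choose $\delta(u)=\delta(-u)\in(0,1]$ as in (5.1), and put
$$t(u):=(1+\eta\delta(u))u.$$
The closed convex hull $T$ of these points is symmetric, and $B\subset T\subset2B$. Its Minkowski functional $q$ satisfies $q<p$ on $X\setminus\{0\}$.

We claim that
$$\operatorname{diam}\{x\in T:\langle x^*,x\rangle>1\}\le\varepsilon\qquad\text{whenever }\sigma_B(x^*)=1. \tag{5.2}$$
We may assume that $\sigma_T(x^*)=1+e$ with $e>0$. Choose $u$ with $\langle x^*,t(u)\rangle>1+e/2$. Then
$$\langle x^*,u\rangle>1-\delta(u)\quad\text{and}\quad e<2\eta\delta(u).$$
Let $p(v)=1$. If $\|v-u\|\le\eta$, then $\|t(v)-u\|\le\eta(1+M)$. If $\|v-u\|>\eta$, put $\delta:=\max\{\delta(u),\delta(v)\}$. Applying (5.1) at both $u$ and $v$ gives $p(u+v)<2-2\delta$. Hence $\langle x^*,v\rangle<1-\delta$, and so
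$$\langle x^*,t(v)\rangle\le1-\delta/2\le1-\delta(u)/2 .$$

Consider a convex combination $x$ of points $t(v)$ with $\langle x^*,x\rangle>1$. Let $\theta$ be the total weight of those $v$ with $\|v-u\|>\eta$. Then $\theta\delta(u)/2<e$, so $\theta<4\eta$. It follows that
$$\|x-u\|\le\eta(1+M)+2M\theta\le\eta(1+9M).$$
Passing to limits proves (5.2).

Put $r:=\max\{q,p'\}$, and let $B''$ be the unit ball of $p'':=((p^2+r^2)/2)^{1/2}$. Then $B''\in\mathcal L$ and $r<p''<p$ on $X\setminus\{0\}$. Thus $B\subset\operatorname{int}(B'')$ and $B''\subset\operatorname{int}(T\cap B')$.

If a nonempty convex set $A$ misses $B$, there is $x^*$ with $\sigma_B(x^*)=1$ and $x^*\ge1$ on $A$. Since $B''\subset\operatorname{int}(T)$, the set $A\cap B''$ lies in the closure of the set in (5.2). ∎

**Theorem 5.2.** *Suppose that $X$ has an equivalent locally uniformly convex norm, as is the case when $X$ is separable. Then there is a continuous coercive quasiconvex function $f:X\to[0,+\infty)$ that attains its infimum on every nonempty closed convex set.*

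*Proof.* We may assume that $B_X\in\mathcal L$. To each dyadic interval $I=[k2^{-n},(k+1)2^{-n})$, with integers $k,n\ge0$, we assign $B_I,B_I'\in\mathcal L$ such that $B_I\subset\operatorname{int}(B_I')$ and
$$\operatorname{diam}(A\cap B_I')\le2^{-n}\quad\text{for every convex }A\text{ disjoint from }B_I. \tag{5.3}$$

For $I=[k,k+1)$, put $B_I:=(k+1)B_X$ and obtain $B_I'\subset(k+2)B_X$ from Lemma 5.1. Suppose that the pair for $I$ is given, and let $I_0$ and $I_1$ be the left and right halves of $I$. Put $B_{I_0}:=B_I$ and use the lemma to obtain $B_{I_0}'\subset\operatorname{int}(B_I')$. Then put $B_{I_1}:=B_{I_0}'$ and use it again to obtain $B_{I_1}'\subset\operatorname{int}(B_I')$.

By induction, $B_J'\subset B_I'$ when $J\subset I$, and $B_I'\subset B_J$ when $J$ has the same length as $I$ and lies to its right. The set $B_I$ depends only on the left endpoint $s$ of $I$, and we denote it by $E_s$. For nonnegative dyadic numbers $s$ and $s'$, we therefore have
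$$E_s\subset\operatorname{int}(E_{s'})\ \text{ if }s<s',\qquad E_s\subset B_I'\ \text{ if }s\in I. \tag{5.4}$$

Define $f(x):=\inf\{s:x\in E_s\}$. For $\lambda\ge0$,
$$\{f<\lambda\}=\bigcup_{s<\lambda}\operatorname{int}(E_s)\quad\text{and}\quad[f\le\lambda]=\bigcap_{s>\lambda}E_s .$$
So $f$ is continuous and quasiconvex. It is finite and coercive because $E_k=(k+1)B_X$ for integers $k\ge0$.

Suppose that $A\in\mathcal C$ and that $\lambda:=\inf_Af$ is not attained. Given $n$, let $I$ be the dyadic interval of length $2^{-n}$ containing $\lambda$. Since $f\le\lambda$ on $B_I$, the set $A$ misses $B_I$. The right endpoint of $I$ exceeds $\lambda$, so by (5.4) every minimizing sequence eventually lies in $A\cap B_I'$. As $n$ is arbitrary, (5.3) shows that such a sequence is Cauchy. Its limit solves $\mathcal P_A(f)$, a contradiction. ∎

Thus $c_0$, $\ell_1$ and $C[0,1]$ all carry continuous coercive objectives that can be minimized under every nonempty closed convex constraint. By Theorems 4.2 and 4.6, no such objective is locally Lipschitz, and none has a unique minimizer under every such constraint.
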